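# A Short Convergence Proof for Subsampled Stochastic Variance-Reduced Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Xu and Gu (2018) introduced the sampling algorithm SVRG-LD$^+$ and bounded the 2-Wasserstein distance between its last iterate and a strongly log-concave target. We give a short, self-contained proof of their theorem, including its constants. The proof has one lemma, which rests on the following observation: after a gradient step is applied to the target, a martingale close to Brownian motion restores the target exactly. The discretization error therefore has no bias term, and one weighted sum handles the variance of the stochastic gradients. The argument also removes the Hessian Lipschitz assumption and relaxes the step size condition.

## 1 INTRODUCTION

Sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ is a basic task in Bayesian inference. Many samplers come from the Langevin dynamics
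$$\mathrm dX_t=-\nabla f(X_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t,\tag{1.1}$$
which is driven by a Brownian motion $\mathbf B_t$ and leaves $\pi$ invariant. Its Euler discretization with step size $\eta$ is Langevin Monte Carlo (LMC):
$$x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,\epsilon_k,\qquad \epsilon_k\sim N(0,I).\tag{1.2}$$

In large data problems $f=\frac1n\sum_{i=1}^nf_i$, and exact gradients are costly. Welling & Teh (2011) used mini-batch gradients instead. Dubey et al. (2016) reduced their variance with the SVRG estimator of Johnson & Zhang (2013), and Chatterji et al. (2018) proved Wasserstein bounds for the resulting method, SVRG-LD. Zou et al. (2018) sharpened these bounds and extended them to SVRG-LD$^+$, in which the snapshot gradient is also subsampled. Their Theorem 3.5 is the subject of this paper.

The only earlier proof of that theorem that we know is the original one. Following Dalalyan & Karagulyan (2019), it couples the algorithm to a stationary solution of (1.1). The discretization error then has a nonzero conditional mean, which is controlled by expanding the gradient along the diffusion and assuming a Lipschitz Hessian. A separate lemma bounds the gradient variance by the error at the start of the epoch. This leads to a recursion with memory and to an extra restriction on $\eta$.

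In this paper we replace (1.1) by a diffusion without drift, for which the conditional mean of the error is zero. We also keep a negative term in the contraction estimate for gradient descent, and this term cancels the memory.

### 1.1 OUR CONTRIBUTIONS

- We prove Theorem 3.5 of Zou et al. (2018) at full strength. We use only textbook facts, and quote no lemma from that paper or from any other analysis of a Langevin algorithm.
- The proof gives a stronger statement. It needs no Lipschitz Hessian and only one step size condition. Its discretization term is smaller by a factor of at least $\kappa^{1/2}$, where $\kappa$ is the condition number.

Table 1 compares the two arguments, using the parameters defined in Sections 2 and 3.

**Table 1:** Ingredients of the two proofs.

| | Zou et al. (2018) | This paper |
|---|---|---|
| Discretization error | Martingale term plus remainder (quoted lemma) | One martingale term |
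| Gradient variance | Separate lemma, with a factor $e^{2m^2M^2\eta^2}$ | Cauchy–Schwarz and a weighted sum |
| Recursion | Maximum over two times | Linear |
| Upper bound on $\eta$ | $\big(\frac{b\mu}{24M^4m^2}\big)^{1/3}\wedge\frac1{6m(\sigma^2/B+M)}$ | $\frac1{6mM}$ |
| Hessian Lipschitz | Yes | No |

### 1.2 ADDITIONAL RELATED WORK

The closest work on the discretization error is Pedrotti & Whalley (2026). They proved that the stationary bias of LMC is $O(\eta)$ without a Lipschitz Hessian, and the insight that the local errors accumulate like a martingale is theirs. They keep the coupling with (1.1), solve a Poisson equation by spectral calculus, and split each local error into a martingale increment and a telescoping term. Our coupling needs neither the Poisson equation nor the telescoping term. Paulin & Whalley (2026) and Xiong & Rao (2026) use their theorem as an input to study noisy gradients. Those two papers do not treat estimators that depend on an earlier snapshot.

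Several other ideas below are borrowed. Treating the gradient step and the noise step separately follows Wibisono (2018) and Durmus et al. (2019). Our diffusion can be read as a mirror Langevin diffusion (Zhang et al., 2020; Chewi et al., 2020) whose mirror map moves so as to cancel the drift. Bounding a Wasserstein distance by a martingale embedding and Itô's isometry is a technique used by Eldan et al. (2020). Absorbing the SVRG variance into a descent term is familiar from Reddi et al. (2016) and, in KL divergence, from Kinoshita & Suzuki (2022). Geometric weights are a standard way to handle delays (Stich & Karimireddy, 2020). To our knowledge, Lemma 4.1 and the coupling that proves it are new.

### 1.3 NOTATION

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. A random vector $X$ has law $P(X)$ and $L^2$ norm $\|X\|=(\mathbb E|X|^2)^{1/2}$. The distance $\mathcal W_2(\nu,\nu')$ is the minimum of $\|X-X'\|$ over all couplings of $X\sim\nu$ and $X'\sim\nu'$. For $\mathcal I\subseteq[n]=\{1,\dots,n\}$, the function $f_{\mathcal I}$ is the average of the $f_i$ over $i\in\mathcal I$. Finally, $a\wedge b=\min\{a,b\}$.

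## 2 ALGORITHM

Algorithm 1 recalls SVRG-LD$^+$. The index sets and Gaussian vectors are independent of one another and of $x_0$. The choice $B=n$ gives SVRG-LD.

> **Algorithm 1** SVRG-LD$^+$ (Zou et al., 2018)
>
> **Input:** starting point $x_0$, step size $\eta$, batch sizes $B$ and $b$, epoch length $m$. Set $\tilde x_0=x_0$.
>
> For $j=0,1,\dots$:
> 1. Draw a uniform subset $\mathcal I_j\subseteq[n]$ of size $B$.
> 2. For $k=jm,\dots,(j+1)m-1$, draw a uniform subset $\tilde{\mathcal I}_k\subseteq[n]$ of size $b$ and $\epsilon_k\sim N(0,I)$, and set
> $$g_k=\nabla f_{\tilde{\mathcal I}_k}(x_k)-\nabla f_{\tilde{\mathcal I}_k}(\tilde x_j)+\nabla f_{\mathcal I_j}(\tilde x_j),\qquad x_{k+1}=x_k-\eta g_k+\sqrt{2\eta}\,\epsilon_k.$$
> 3. Set $\tilde x_{j+1}=x_{(j+1)m-1}$.

The snapshot used at iteration $k$ is $x_s$ for a deterministic index $s=s(k)$ with $k-m\le s\le k$. The same holds for the common variant $\tilde x_{j+1}=x_{(j+1)m}$, and our proof covers both.

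## 3 MAIN THEORY

We use three of the four assumptions of Zou et al. (2018).

**Assumption 3.1** (Smoothness). Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2** (Strong convexity). The average $f$ is $\mu$-strongly convex, with $\mu>0$.

These imply $\kappa=M/\mu\ge1$. The components $f_i$ need not be convex.

**Assumption 3.3** (Bounded variance). For every $x$, we have $\frac1n\sum_{i=1}^n|\nabla f_i(x)-\nabla f(x)|^2\le d\sigma^2$.

**Theorem 3.4.** Let Assumptions 3.1–3.3 hold and let $0<\eta\le1/(6mM)$. Then, for every $K\ge0$,
$$\begin{aligned}\mathcal W_2^2(P(x_K),\pi)\le{}&\Big(1-\frac{\eta\mu}2\Big)^K\mathcal W_2^2(P(x_0),\pi)+\frac{6d\sigma^2}{\mu^2B}\mathbb 1(B<n)\\&+\frac{4\eta^2M^2d}{3\mu}+\frac{16\eta^2M^2md\wedge8\eta d\sigma^2}{b\mu}.\end{aligned}\tag{3.1}$$

The original theorem follows at once.

**Corollary 3.5** (Theorem 3.5 of Zou et al., 2018). Let Assumptions 3.1–3.3 hold, let $\nabla^2f$ be $L$-Lipschitz, and let
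$$\eta\le\min\bigg\{\Big(\frac{b\mu}{24M^4m^2}\Big)^{1/3},\ \frac1{6m(\sigma^2/B+M)}\bigg\}.$$
Then, for every $k\ge0$,
$$\begin{aligned}\mathcal W_2(P(x_k),\pi)\le{}&(1-\eta\mu/4)^k\,\mathcal W_2(P(x_0),\pi)+\frac{3\sigma d^{1/2}}{\mu B^{1/2}}\mathbb 1(B<n)\\&+\frac{2\eta(Ld+M^{3/2}d^{1/2})}{\mu}+\frac{4\eta M(md)^{1/2}\wedge3\eta^{1/2}d^{1/2}\sigma}{(b\mu)^{1/2}}.\end{aligned}$$

*Proof.* The step size is at most $1/(6mM)$, so (3.1) holds. Take square roots term by term, and use $\sqrt{1-\eta\mu/2}\le1-\eta\mu/4$ and $M/\mu^{1/2}\le M^{3/2}/\mu$. $\square$

**Remark 3.6.** The original statement prints the indicator as $\mathbb 1(B\le n)$, while its proof uses $\mathbb 1(B<n)$. We prove the latter, stronger version. When $B=n$, Assumption 3.3 is needed only for the second entry of the minimum.

**Remark 3.7.** Put $\rho=1-\eta\mu/2$. Recursion (4.7) of Zou et al. (2018) applies the factor $\rho$ to the larger of the current squared error and the squared error at the start of the epoch. On its own this gives one factor $\rho$ per epoch, since the sequence $\rho^{\lceil k/m\rceil}$ satisfies it. The rate $\rho^k$ in their (4.8) therefore needs a further argument. The proof below obtains that rate directly.

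## 4 PROOF OF THE MAIN THEORY

We use three elementary facts. First, adding the strong monotonicity and co-coercivity inequalities for $\nabla f$ (Nesterov, 2004, Section 2.1) gives
$$2\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\mu|x-y|^2+\tfrac1M|\nabla f(x)-\nabla f(y)|^2.\tag{4.1}$$

Second, for $y\sim\pi$ and any Lipschitz vector field $F$, integration by parts gives
$$\mathbb E\langle F(y),\nabla f(y)\rangle=\mathbb E\operatorname{div}F(y).\tag{4.2}$$
Taking $F=\nabla f$ yields the known bound $\|\nabla f(y)\|^2\le Md$.

Third, if vectors $a_1,\dots,a_n$ sum to zero, then their average over a uniform subset of size $r$ has second moment at most $\frac1{rn}\sum_i|a_i|^2$. Indeed, the cross terms contribute a nonnegative multiple of $\sum_{i\ne l}\langle a_i,a_l\rangle=-\sum_i|a_i|^2\le0$.

For an iteration $k$ in epoch $j$, with snapshot $\tilde x_j=x_s$, write $g_k=\nabla f(x_k)+e_k+\Psi_k$ as in Zou et al. (2018), where
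$$\begin{aligned}e_k&=\nabla f_{\mathcal I_j}(x_s)-\nabla f(x_s),\\ \Psi_k&=\nabla f_{\tilde{\mathcal I}_k}(x_k)-\nabla f_{\tilde{\mathcal I}_k}(x_s)-\big(\nabla f(x_k)-\nabla f(x_s)\big).\end{aligned}$$
The set $\mathcal I_j$ is independent of $x_s$, and $\tilde{\mathcal I}_k$ is independent of $(x_k,x_s)$. The third fact therefore gives
$$\|e_k\|^2\le\delta^2:=\frac{d\sigma^2}B\mathbb 1(B<n),\qquad\|\Psi_k\|^2\le\frac{M^2\|x_k-x_s\|^2\wedge4d\sigma^2}b.\tag{4.3}$$
For the first entry of the minimum, we bounded a variance by a second moment and used Assumption 3.1. For the second, we used Assumption 3.3 at both $x_k$ and $x_s$.

The following lemma accounts for the whole discretization error. We prove it after the theorem.

**Lemma 4.1.** Let $f$ be $\mu$-strongly convex with $M$-Lipschitz gradient, and let $0<\eta<1/M$. Let $(z,y)$ be any pair of random vectors with $\|z\|<\infty$ and $y\sim\pi$, and let $\epsilon\sim N(0,I)$ be independent of $z$. Then
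$$\mathcal W_2^2\big(P(z+\sqrt{2\eta}\,\epsilon),\pi\big)\le\big\|z-\big(y-\eta\nabla f(y)\big)\big\|^2+\tfrac23\eta^3M^2d.$$

***Proof of Theorem 3.4.*** We may assume $\|x_0\|<\infty$, since otherwise the right side of (3.1) is infinite. All iterates are then square integrable, because the gradients are Lipschitz.

For each $k$, draw $y_k\sim\pi$ optimally coupled to $x_k$, using only $x_k$ and randomness independent of the algorithm. Put $\Delta_k=x_k-y_k$ and $U_k=\nabla f(x_k)-\nabla f(y_k)$, and define
$$w_k=\|\Delta_k\|^2=\mathcal W_2^2(P(x_k),\pi),\qquad u_k=\|U_k+e_k\|^2,\qquad v_k=\|\Psi_k\|^2.$$
Given $(x_k,x_s,y_k,\mathcal I_j)$, the vector $\Psi_k$ has mean zero. It is therefore orthogonal in $L^2$ to $\Delta_k$, $U_k$ and $e_k$. In particular,
$$\|g_k-\nabla f(y_k)\|^2=u_k+v_k.\tag{4.4}$$

*Step 1: one iteration.* Lemma 4.1 with $z=x_k-\eta g_k$ and $y=y_k$ gives
$$w_{k+1}\le w_k-2\eta\,\mathbb E\langle\Delta_k,U_k+e_k\rangle+\eta^2(u_k+v_k)+\tfrac23\eta^3M^2d.$$
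By (4.1) and Young's inequality,
$$2\,\mathbb E\langle\Delta_k,U_k+e_k\rangle\ge\mu w_k+\frac{\|U_k\|^2}M-\frac\mu2w_k-\frac{2\delta^2}\mu\ge\frac\mu2w_k+\frac{u_k}{2M}-\frac{3\delta^2}\mu.$$
The last step uses $\|U_k\|^2\ge u_k/2-\delta^2$ and $\mu\le M$. Put $\rho=1-\eta\mu/2$. Since $1/(2M)\ge2\eta$, we obtain
$$w_{k+1}\le\rho w_k+\eta^2(v_k-u_k)+\frac{3\eta\delta^2}\mu+\frac23\eta^3M^2d.\tag{4.5}$$

*Step 2: distance to the snapshot.* Summing the at most $m$ updates made since the snapshot gives
$$x_k-x_s=-\eta\sum_{i=s}^{k-1}\big(g_i-\nabla f(y_i)\big)+\sum_{i=s}^{k-1}\big(\sqrt{2\eta}\,\epsilon_i-\eta\nabla f(y_i)\big).$$
By Cauchy–Schwarz and (4.4), the first term has squared $L^2$ norm at most $\eta^2m\sum_{i=s}^{k-1}(u_i+v_i)$. By the triangle inequality and $\eta mM\le1/6$, the second has squared $L^2$ norm at most
$$\big(\sqrt{2\eta md}+\eta m\sqrt{Md}\big)^2\le\big(\sqrt2+1/\sqrt6\big)^2\eta md\le\tfrac72\eta md.$$
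The quantity $\|x_k-x_s\|^2$ is at most twice the sum of these two bounds. Since $2\eta^2M^2m/b\le1/(18m)$, it follows from (4.3) that
$$v_k\le\frac1{18m}\sum_{i=s}^{k-1}(u_i+v_i)+7A,\qquad A:=\frac{\eta M^2md}b.\tag{4.6}$$

*Step 3: summation.* For a sequence $(a_k)$, let $\bar a=(1-\rho)\sum_{k=0}^{K-1}\rho^{K-1-k}a_k$. The weights sum to at most one, so unrolling (4.5) gives
$$w_K\le\rho^Kw_0+\frac{6\delta^2}{\mu^2}+\frac{4\eta^2M^2d}{3\mu}+\frac{2\eta}\mu(\bar v-\bar u).\tag{4.7}$$

Now take the same weighted sum of (4.6). An index $i$ occurs on the right only when $i<k\le i+m$. Each such $k$ has weight at most $\rho^{-m}$ times the weight of $i$, and $\rho^m\ge1-m\eta\mu/2\ge1/2$. Hence
$$\bar v\le\tfrac19(\bar u+\bar v)+7A,$$
which implies $\bar v-\bar u\le8A$. By (4.3) we also have $\bar v-\bar u\le\bar v\le4d\sigma^2/b$. Inserting the smaller of these two bounds in (4.7) proves (3.1). $\square$

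The proof of the lemma uses Kolmogorov's backward equation in its classical form (Friedman, 1975, Chapter 5). Let $\Sigma_t(x)$ be a symmetric matrix field which, together with all its $x$-derivatives, is bounded and continuous on $[0,\eta]\times\mathbb R^d$. Then
$$\mathrm dZ_t=\sqrt2\,\Sigma_t(Z_t)\,\mathrm d\mathbf B_t\tag{4.8}$$
has a unique strong solution from any initial value. For $\varphi\in C_c^\infty(\mathbb R^d)$, the function $h_t(x)=\mathbb E[\varphi(Z_\eta)\mid Z_t=x]$ is $C^{1,2}$ with bounded derivatives, and
$$\partial_th_t+\operatorname{tr}\big(\nabla^2h_t\,\Sigma_t^2\big)=0.\tag{4.9}$$

***Proof of Lemma 4.1.*** Suppose first that $f$ is $C^\infty$ and that each derivative of order at least two is bounded. For $0\le t\le\eta$, let
$$T_t(x)=x-(\eta-t)\nabla f(x).$$
Thus $T_0$ is the gradient step and $T_\eta$ is the identity. The Jacobian $\nabla T_t=I-(\eta-t)\nabla^2f$ is symmetric, with eigenvalues in $[1-(\eta-t)M,\,1]$. Since $\eta M<1$, the map $T_t$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism.

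Define $\Sigma_t$ by
$$\Sigma_t(T_t(x))=(\nabla T_t(x))^{1/2}.$$
The eigenvalues of $\nabla T_t$ stay in $[1-\eta M,1]$, so $\Sigma$ has the regularity required above. Let $Z$ solve (4.8) from $Z_0=T_0(y)$, with $\mathbf B$ independent of $(z,y)$.

We claim that $Z_\eta\sim\pi$. Since $\partial_tT_t=\nabla f$, we can apply (4.2) to $F=\nabla h_t\circ T_t$ and then use (4.9):
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathbb E\,h_t(T_t(y))&=\mathbb E\big[(\partial_th_t)(T_t(y))+\langle\nabla h_t(T_t(y)),\nabla f(y)\rangle\big]\\&=\mathbb E\big[(\partial_th_t)(T_t(y))+\operatorname{tr}\big(\nabla^2h_t(T_t(y))\,\nabla T_t(y)\big)\big]=0.\end{aligned}$$
Therefore $\mathbb E\varphi(Z_\eta)=\mathbb Eh_0(T_0(y))=\mathbb Eh_\eta(y)=\mathbb E\varphi(y)$ for every $\varphi$, which proves the claim.

It follows that $(z+\sqrt2\,\mathbf B_\eta,\,Z_\eta)$ couples the two laws in the lemma. The difference is
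$$z+\sqrt2\,\mathbf B_\eta-Z_\eta=\big(z-T_0(y)\big)+\sqrt2\int_0^\eta\big(I-\Sigma_t(Z_t)\big)\,\mathrm d\mathbf B_t,$$
and the stochastic integral has mean zero given $(z,y)$. Because $0\le1-\sqrt a\le1-a$ for $a\in[0,1]$, we have $|I-\Sigma_t|_F^2\le(\eta-t)^2M^2d$. Itô's isometry now gives
$$\|z+\sqrt2\,\mathbf B_\eta-Z_\eta\|^2\le\|z-T_0(y)\|^2+2M^2d\int_0^\eta(\eta-t)^2\,\mathrm dt,$$
which is the stated bound.

For general $f$, let $f^r(x)=\mathbb Ef(x+r\xi)$ with $\xi\sim N(0,I)$. This function has the regularity assumed above, with the same $\mu$ and $M$, and
$$0\le f^r-f\le Mr^2d/2,\qquad|\nabla f^r-\nabla f|\le Mr\sqrt d.$$
As $r\to0$, the density of $\pi^r\propto e^{-f^r}$ with respect to $\pi$ tends to one uniformly. So $\pi^r\to\pi$ weakly and in second moment, and hence in $\mathcal W_2$ (Villani, 2009, Theorem 6.9). Couple $y^r\sim\pi^r$ optimally to $y$, apply the bound to $f^r$ and $(z,y^r)$, and let $r\to0$. $\square$

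**Remark 4.2.** For LMC (1.2) with $\eta<1/M$, the gradient step is $(1-\eta\mu)$-Lipschitz. Lemma 4.1 then gives $w_{k+1}\le(1-\eta\mu)^2w_k+\frac23\eta^3M^2d$, and so
$$\mathcal W_2(P(x_k),\pi)\le(1-\eta\mu)^k\,\mathcal W_2(P(x_0),\pi)+\sqrt{2/3}\;\eta M\sqrt{d/\mu}.$$
This recovers the bias bound of Pedrotti & Whalley (2026, Theorem 1), with $\sqrt{2/3}$ in place of their constant $6$.

## 5 CONCLUSIONS

The convergence theorem for SVRG-LD$^+$ follows from one coupling lemma and a linear recursion. Comparing the injected noise with a driftless diffusion removes the bias from the local error, and with it the need for a Lipschitz Hessian. Keeping the co-coercivity term cancels the dependence of the gradient variance on past errors, so that $\eta\le1/(6mM)$ is the only step size condition.
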